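# On the optimal dimension-free complexity of smooth feasibility problems with expensive and cheap constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feasibility problems with expensive and cheap constraints are studied. The cheap constraints define a compact, possibly nonconvex, set and satisfy Abadie's constraint qualification. The $p$th derivatives of the expensive constraints are Hölder continuous with exponent $\beta\in(0,1]$, and $\nu=p+\beta$. The task is to find a point that is feasible with precision $\varepsilon$, or a KKT point with tolerance $\gamma$ of the norm of the expensive violations. Birgin, Bueno, and Martínez bounded its cost by a product of $\gamma^{-\nu/(\nu-1)}$ and $|\log(\varepsilon)|$, with a further negative power of $\varepsilon$ when $\nu<2$. By modelling the constraints instead of their sum of squares, and adding a linear regularization term, we reduce the number of evaluations to
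$$O\big(\gamma^{-\nu/(\nu-1)}\big)+\log_\nu\log_2(1/\varepsilon).$$
The method needs no rank or error-bound condition and no knowledge of the Hölder constant or exponent. Its subproblems are solved approximately. Under gradient domination with an unknown constant $\kappa$, the bound holds with $\kappa$ in place of $\gamma$. For small tolerances and unrestricted dimension, we prove that both terms are necessary for all randomized methods, even with gradient domination and a ball of bounded radius as the cheap set. The base $\nu$ of the outer logarithm is also optimal.

**Key words:** Complexity, feasibility problem, high order methods, lower bounds.

**Mathematics Subject Classification:** 90C30, 65K05, 90C60, 68Q25.

## 1 Introduction

Systems of equations and inequalities arise in model calibration, in engineering design, and in the restoration phases of nonlinear programming solvers. Their constraints often have very different costs. Some require a simulation, whereas others, such as bounds or orthogonality conditions, can be enforced at every iteration. The work of a method is then measured by the number of evaluations of the expensive constraints.

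Let $\Phi$ be half the sum of the squared expensive violations. Birgin, Bueno, and Martínez [1, Thm. 3.3] studied the search for a point that satisfies the cheap constraints and either has $\Phi\le\varepsilon$ or is stationary, with tolerance $\gamma$, for the norm of the violations. With $\beta$-Hölder $p$th derivatives and $\nu=p+\beta$, their iteration bound is
$$O\big(|\log(\varepsilon)|\,\gamma^{-\frac{\nu}{\nu-1}}\big)\ \text{ if }\nu\ge2,\qquad O\big(|\log(\varepsilon)|\,\gamma^{-\frac{\nu}{\nu-1}}\,\varepsilon^{-\frac{1-\beta}{2\beta}}\big)\ \text{ if }\nu<2. \tag{1}$$
Their evaluation bound has an extra term of order $|\log(\varepsilon)||\log(\gamma\sqrt\varepsilon)|$ when $\beta<1$. The stopping criterion goes back to Cartis, Gould, and Toint [3, 4], who treated convex cheap constraints and even $p$. Their bounds depend on $\varepsilon$ through a negative power or a logarithm.

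Other works model the residual vector itself. Nesterov [11] minimized the norm of the linearized residual plus a quadratic term. Higher-order models were analyzed in [6, 8, 10]. In [6, 10], the exponent $(p+1)/p$ is obtained for a model-decrease measure or for stationarity at a nearby auxiliary point. For $p=\beta=1$, equalities only, and no cheap constraints, Yudin and Gasnikov [12] proved the bound $O(\kappa^{-2})+\log_2\log_2(1/\varepsilon)$ under gradient domination with constant $\kappa$. Without that assumption, they bound a scaled step length, which may be much smaller than the gradient of the residual norm.

In the present work, (1) is replaced by
$$O\big(\gamma^{-\frac{\nu}{\nu-1}}\big)+\log_\nu\log_2(1/\varepsilon), \tag{2}$$
with the same guarantee on the returned point as in [1]. This holds for every $p$ and $\beta$, with expensive inequalities, and without gradient domination. The cheap set may be nonconvex, provided that it is compact and satisfies Abadie's constraint qualification. Under gradient domination, the evaluation bounds $O(|\log(\varepsilon)|)$, $O(|\log(\varepsilon)|^2)$, and $O(|\log(\varepsilon)|\varepsilon^{(\beta-1)/(2\beta)})$ of [1, Cor. 3.1] all become $\log_\nu\log_2(1/\varepsilon)+O(1)$.

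Our smoothness hypothesis concerns the expensive constraints, as in the abstract of [1]. The formal assumption of that paper involves only a model of $\Phi$. The distinction matters: for first-order methods that see only a smooth gradient-dominated objective, a multiplicative logarithm cannot be avoided [13].

We also prove that (2) is optimal among bounds that do not depend on the dimension. Carmon, Duchi, Hinder, and Sidford [2] proved the lower bound $\gamma^{-(p+1)/p}$ for unconstrained minimization with $\beta=1$. For $p\ge2$, their chain extends over a distance that grows as $\gamma\to0$, so it does not settle the case of a cheap set of bounded diameter. For $p=\beta=1$, a lower bound of order $\kappa^{-2}$ for Gauss–Newton-type methods is given in [12]. That paper also reports a deterministic lower bound of Shi and Wang with a doubly logarithmic term. Fixed dimension, including recursive constructions and Hölder gradients, is studied in [14, 15, 16].

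Our lower bounds cover all $p$ and $\beta$ and all randomized methods, on a ball of bounded radius and under gradient domination. A second algorithm, which knows the Hölder constant and exponent and solves its subproblems globally, matches them also in the Hölder constant, the initial infeasibility, and the diameter.

Several tools are borrowed. The unsquared model comes from [11], and the linear regularization term is the perturbation of Ekeland's principle [7]. Adaptation to an unknown Hölder exponent follows [5, 9]. Hiding a chain of variables by a random rotation follows [2].

Section 2 describes the algorithms and Section 3 bounds their cost. The lower bounds are proved in Section 4. Section 5 discusses the scope of the results.

**Notation.** $\|\cdot\|$ is the Euclidean norm or the induced operator norm, and $v_+$ is the componentwise positive part of $v$. We write $\mathcal L(z)=\log_\nu\log_2\max\{2,z\}$. The letter $C$ denotes positive constants that depend only on $p$ and $\beta$ and may change between occurrences.

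## 2 Proposed algorithms

We seek $x\in\mathbb R^n$ such that
$$h(x)=0,\qquad g(x)\le0,\qquad x\in\Omega:=\{x:\underline h(x)=0,\ \underline g(x)\le0\}.$$
All four vector functions are continuously differentiable, and the cheap set $\Omega$ is nonempty and compact. Let $c=(h,g)$ collect the expensive constraints, let $\Pi(u,v)=(u,v_+)$, and define
$$\phi(x)=\|\Pi c(x)\|,\qquad \Phi(x)=\tfrac12\phi(x)^2 .$$
For $x\in\Omega$, consider the polyhedral cone
$$\mathcal K(x)=\{\underline h'(x)^T\lambda+\underline g'(x)^T\mu:\ \min\{\mu,-\underline g(x)\}=0\}.$$
When $\phi(x)>0$, the KKT residual of minimizing $\phi$ on $\Omega$ is
$$\chi(x)=\min_{w\in\mathcal K(x)}\|\nabla\phi(x)+w\|.$$
A point $x\in\Omega$ is an *$(\varepsilon,\gamma)$-solution* if $\Phi(x)\le\varepsilon$ or $\chi(x)\le\gamma$. Since $\phi=\sqrt{2\Phi}$, the second condition is exactly [1, (11)].

An *evaluation* at $x$ returns $c(x)$ and its derivatives up to order $p$. From it we build a continuously differentiable model $T_x$ of $c$, typically the Taylor polynomial of degree $p$, and set
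$$M_x(y)=\|\Pi T_x(y)\|.$$
Both algorithms use subproblems of the form
$$\text{Minimize }\ M_x(y)+a\|y-x\|+b\|y-x\|^r\ \text{ subject to }\ y\in\Omega, \tag{3}$$
with $a,b>0$ and $r>1$. The linear term perturbs the optimality conditions by at most $a$, and it forces $\|y-x\|\le\phi(x)/a$. This estimate takes the place of an error bound.

**Algorithm 2.1.** Let $\varepsilon>0$, $\gamma\ge0$, $\tau_0>0$, $\sigma_0>0$, $\theta\ge p+1$, and $x^0\in\Omega$ with $\Phi(x^0)>\varepsilon$ be given. Set $k\leftarrow0$.

**Step 1.** Find $y\in\Omega$ and $w\in\mathcal K(y)$ such that, with $t=\|y-x^k\|$,
$$M_{x^k}(y)+\frac{\tau_k}{4}\,t+\sigma_kt^{p+1}\le\phi(x^k) \tag{4}$$
and
$$M_{x^k}(y)=0\quad\text{or}\quad\|\nabla M_{x^k}(y)+w\|\le\frac{\tau_k}{2}+\theta\sigma_kt^p. \tag{5}$$

**Step 2.** Evaluate at $y$. If $\Phi(y)\le\varepsilon$, return $y$. Otherwise, let $\eta=\|\nabla\phi(y)+w\|$, and return $y$ if $\eta\le\gamma$.

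**Step 3.** Perform the first applicable update:

- (i) if $\eta\le\tau_k$, set $\tau_{k+1}=\tau_k/2$;
- (ii) if $\phi(y)>\phi(x^k)-\tau_kt/8$, set $\sigma_{k+1}=2\sigma_k$;
- (iii) otherwise, set $x^{k+1}=y$.

The other two quantities keep their values. Set $k\leftarrow k+1$ and go to Step 1.

As in [1], Step 1 asks only for descent and approximate stationarity of the model. The second algorithm asks for global minimizers and uses the constants $L$ and $\beta$ of Assumption A1 below. For $\gamma>0$, its parameters are
$$\rho=(\gamma/L)^{\frac1{\nu-1}},\qquad Q=2^{\nu+3},\qquad \delta=\tfrac12Q^{-\nu/(\nu-1)^2},$$
$$a_j=\gamma\big(\tfrac12-2^{-j-2}\big),\qquad b_j=2^{(\nu+1)j}L\qquad(j\ge0).$$

**Algorithm 2.2.** Let $\varepsilon>0$, $\gamma>0$, and $x^0\in\Omega$ be given. Set $k\leftarrow0$ and $j\leftarrow0$.

**Step 1.** Let $x^{k+1}$ be a global solution of (3) with $x=x^k$, $a=a_j$, $b=b_j$, and $r=\nu$.

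**Step 2.** Evaluate at $x^{k+1}$. Return this point if it is an $(\varepsilon,\gamma)$-solution.

**Step 3.** If $j>0$ or $\|x^{k+1}-x^k\|\le\delta\rho$, set $j\leftarrow j+1$. In any case, set $k\leftarrow k+1$ and go to Step 1.

**Remark.** If $T_x$ is affine and $\Omega$ is convex, then (3) is a convex problem. Expensive inequalities need no slack variables for any $p$, because the positive part is taken after $g$ has been modelled.

## 3 Complexity results

**Assumption A1** *There exist $\beta\in(0,1]$ and $L,G>0$ such that, with $\nu=p+\beta$, for all $x,y\in\Omega$,*
$$\|c(y)-T_x(y)\|\le L\|y-x\|^{\nu},\qquad\|c'(y)-T_x'(y)\|\le L\|y-x\|^{\nu-1},\qquad\|c'(y)\|\le G.$$

The Taylor polynomial satisfies the first two inequalities if $D^pc$ is $\beta$-Hölder with constant $L$ on a convex set containing $\Omega$. The constant $G$ exists by compactness.

**Assumption A2** *Abadie's constraint qualification holds on $\Omega$; that is, the tangent cone to $\Omega$ at each $y\in\Omega$ is the polar of $\mathcal K(y)$.*

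The first lemma shows that Step 1 of Algorithm 2.1 can always be carried out.

**Lemma 3.1** *Suppose that Assumptions A1 and A2 hold. Let $x\in\Omega$, let $y$ solve (3), and let $t=\|y-x\|$. If $M_x(y)>0$, there exists $w\in\mathcal K(y)$ such that*
$$\|\nabla M_x(y)+w\|\le a+rbt^{r-1}.$$
*In particular, (4) and (5) can be satisfied.*

*Proof:* The function $M_x$ is continuously differentiable wherever it is positive. By optimality and the triangle inequality, every tangent direction $d$ at $y$ satisfies
$$-\nabla M_x(y)^Td\le(a+rbt^{r-1})\|d\|.$$
Moreau's decomposition gives $-\nabla M_x(y)=w+d$, with $w\in\mathcal K(y)$, $d$ in the polar cone, and $w^Td=0$. By Assumption A2, $d$ is tangent. Hence $\|d\|^2\le(a+rbt^{r-1})\|d\|$, which is the claimed inequality.

Finally, (3) has a solution by compactness. For $x=x^k$, $a=\tau_k/4$, $b=\sigma_k$, and $r=p+1$, that solution satisfies (5). It satisfies (4) because $M_x(x)=\phi(x)$. □

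The next lemma compares $\phi$ with its model. At a short step, their gradients can differ substantially only if the new residual is very small.

**Lemma 3.2** *Suppose that Assumption A1 holds. Let $x,y\in\Omega$ and $t=\|y-x\|$. Then $|\phi(y)-M_x(y)|\le Lt^\nu$. If $\phi(y)>0$ and $M_x(y)>0$, then*
$$\|\nabla\phi(y)-\nabla M_x(y)\|\le Lt^{\nu-1}+\frac{2GLt^\nu}{\phi(y)}.$$

*Proof:* Let $v=\Pi c(y)$ and $\tilde v=\Pi T_x(y)$. Since $\Pi$ is nonexpansive, $\|v-\tilde v\|\le Lt^\nu$, which gives the first claim. Moreover,
$$\nabla\phi(y)-\nabla M_x(y)=\big(c'(y)-T_x'(y)\big)^T\frac{\tilde v}{\|\tilde v\|}+c'(y)^T\left(\frac v{\|v\|}-\frac{\tilde v}{\|\tilde v\|}\right).$$
The last parenthesis has norm at most $2\|v-\tilde v\|/\|v\|$. □

We can now bound the cost of Algorithm 2.1. From here on, $\Delta$ is an upper bound on $\phi(x^0)$ and $D$ is an upper bound on the diameter of $\Omega$.

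**Theorem 3.1** *Suppose that Assumptions A1 and A2 hold and that $\gamma>0$. Define*
$$\bar\tau=\min\Big\{\tau_0,\frac\gamma2\Big\},\quad t_*=\Big(\frac{\bar\tau}{8L}\Big)^{\frac1{\nu-1}},\quad\bar\sigma=\max\Big\{\sigma_0,\frac{\bar\tau}{4t_*^p}\Big\},\quad A=L\max\Big\{1,\frac{8G}{\bar\tau}\Big\}.$$
*Then Algorithm 2.1 returns an $(\varepsilon,\gamma)$-solution after at most*
$$\log_2\frac{\tau_0\bar\sigma}{\bar\tau\sigma_0}+\frac{8\Delta}{\bar\tau}\Big(\frac{8\theta\bar\sigma}{\bar\tau}\Big)^{1/p}+C\,\frac{A^{1/\nu}\Delta^{1-1/\nu}}{\bar\tau}+\mathcal L\Big(\frac{\bar\tau t_*}{\sqrt\varepsilon}\Big)+2 \tag{6}$$
*evaluations.*

*Proof:* There is one evaluation at $x^0$ and one per iteration. The final term of (6) accounts for $x^0$ and for the last iteration. We count the iterations that reach Step 3.

*Updates (i).* Here $\gamma<\eta\le\tau_k$. Thus $\tau_k\ge\bar\tau$ for all $k$, and there are at most $\log_2(\tau_0/\bar\tau)$ such updates.

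*Updates (ii).* By (4) and Lemma 3.2,
$$\phi(x^k)-\frac{\tau_k}8t<\phi(y)\le\phi(x^k)-\frac{\tau_k}4t-\sigma_kt^{p+1}+Lt^\nu.$$
Hence $t>0$ and $\bar\tau/8+\sigma_kt^p<Lt^{\nu-1}$. It follows that $t>t_*$ and
$$\sigma_k<Lt^{\beta-1}\le Lt_*^{\beta-1}=\frac{\bar\tau}{8t_*^p}.$$
Thus $\sigma_k\le\bar\sigma$ for all $k$, and there are at most $\log_2(\bar\sigma/\sigma_0)$ such updates.

*Updates (iii).* These satisfy
$$\phi(x^k)-\phi(y)\ge\bar\tau t/8. \tag{7}$$
Let $\bar t=(\bar\tau/(8\theta\bar\sigma))^{1/p}$, so that $\bar t\le t_*$. By (7), the number of updates with $t>\bar t$ is at most the second term of (6). Call the others *short*. We claim that a short update satisfies
$$\phi(y)\le At^\nu. \tag{8}$$
If $M_{x^k}(y)=0$, this follows from Lemma 3.2. Otherwise, $\eta>\tau_k$, (5), and Lemma 3.2 give
$$\frac{\bar\tau}2\le\frac{\tau_k}2<\theta\bar\sigma t^p+Lt^{\nu-1}+\frac{2GLt^\nu}{\phi(y)}\le\frac{\bar\tau}4+\frac{2GLt^\nu}{\phi(y)},$$
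which proves (8).

Set $\phi_*=\big(A(8/\bar\tau)^\nu\big)^{-1/(\nu-1)}$ and note that $\phi_*\le\bar\tau t_*$. The sequence $\psi_k=\phi(x^k)/\phi_*$ is nonincreasing. By (7) and (8), every short update satisfies
$$\psi_{k+1}\le(\psi_k-\psi_{k+1})^\nu. \tag{9}$$

Consider first the short updates with $\psi_k>1/2$, and let $e=1-1/\nu$. If $\psi_{k+1}\le\psi_k/2$, then $\psi_k^e-\psi_{k+1}^e\ge2^{-e}(1-2^{-e})$. Otherwise, concavity and (9) give
$$\psi_k^e-\psi_{k+1}^e\ge e\,\psi_k^{-1/\nu}\psi_{k+1}^{1/\nu}\ge e\,2^{-1/\nu}.$$
So there are at most $C\psi_0^e$ of these updates. Since $\psi_0^e\le8A^{1/\nu}\Delta^e/\bar\tau$, this gives the third term of (6).

Consider now the short updates with $\psi_k\le1/2$. By (9), $\psi_{k+1}\le\psi_k^\nu$. After $j$ of them, the residual is at most $\phi_*2^{-\nu^j}$. It also exceeds $\sqrt{2\varepsilon}$, because the algorithm did not stop at Step 2. Therefore $j\le\mathcal L(\bar\tau t_*/\sqrt\varepsilon)$. □

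The next assumption is the gradient-domination property of [1], with the constant rescaled by $\sqrt2$.

**Assumption A3** *There exists $\kappa>0$ such that $\chi(x)\ge\kappa$ for all $x\in\Omega$ with $\phi(x)>0$.*

**Theorem 3.2** *Suppose that Assumptions A1, A2, and A3 hold. Then Algorithm 2.1 with $\gamma=0$ returns $y\in\Omega$ with $\Phi(y)\le\varepsilon$. The number of evaluations is bounded by (6), with $\bar\tau=\min\{\tau_0,\kappa/2\}$.*

*Proof:* Whenever $\eta$ is computed, $\eta\ge\chi(y)\ge\kappa$. So the test $\eta\le0$ never succeeds, and $\tau_k$ is halved only if $\tau_k\ge\kappa$. Hence $\tau_k\ge\bar\tau$ for all $k$. This inequality was the only use of $\gamma$ in the count of Theorem 3.1. □

**Corollary 3.1** *Suppose that Assumptions A1 and A2 hold, $0<\gamma\le1$, and $0<\varepsilon\le1/2$. Then the numbers of iterations and evaluations of Algorithm 2.1 are bounded by (2). The hidden constant depends only on $p,\beta,L,G,\Delta,\tau_0,\sigma_0$, and $\theta$. If instead $\gamma=0$ and Assumption A3 holds with $\kappa\le1$, the same is true with $\kappa$ in place of $\gamma$.*

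*Proof:* The first term of (6) is $O(1+|\log\bar\tau|)$. The second is $O(\bar\tau^{-1-1/p}+\bar\tau^{-1-1/(\nu-1)})$, and the third is $O(\bar\tau^{-1-1/\nu})$. Since $\nu-1\le p$, all three are $O(\bar\tau^{-\nu/(\nu-1)})$. Since $\bar\tau\le\tau_0$, the fourth is at most $\log_\nu\log_2(1/\varepsilon)+O(1)$. □

We turn to Algorithm 2.2. Once it takes one short step, its step lengths decrease with R-order $\nu$, whether or not the problem is feasible. Its cost is governed by
$$N=\frac{\min\{\Delta,LD^\nu\}}{\gamma\rho}=\min\{\Delta,LD^\nu\}\,L^{\frac1{\nu-1}}\,\gamma^{-\frac\nu{\nu-1}}. \tag{10}$$

**Theorem 3.3** *Suppose that Assumptions A1 and A2 hold. Then Algorithm 2.2 returns an $(\varepsilon,\gamma)$-solution after at most $C(1+N)+\mathcal L(8G\rho/\sqrt\varepsilon)$ evaluations.*

*Proof:* Let $y$ be computed from $x$ at Step 1 with index $j$. Global optimality and Lemma 3.2 give, for all $z\in\Omega$,
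$$\phi(y)+a_j\|y-x\|+(b_j-L)\|y-x\|^\nu\le\phi(z)+a_j\|z-x\|+(b_j+L)\|z-x\|^\nu. \tag{11}$$
Taking $z=x$ shows that each step longer than $\delta\rho$ with $j=0$ reduces $\phi$ by at least $\delta\gamma\rho/4$. Taking a minimizer of $\phi$ as $z$ shows that
$$\phi(x^1)\le\min_\Omega\phi+\gamma D/4+2LD^\nu.$$
The number of these long steps is therefore at most
$$\min\left\{\frac{4\Delta}{\delta\gamma\rho},\ 1+\frac{D/\rho+8(D/\rho)^\nu}{\delta}\right\}\le C(1+N),$$
where we used $(D/\rho)^\nu=LD^\nu/(\gamma\rho)$.

Let $z_0$ be the point at which the first step of length at most $\delta\rho$ starts, and let $z_1,z_2,\dots$ be the subsequent iterates. Then $z_{j+1}$ is computed with index $j$. Write $t_j=\|z_{j+1}-z_j\|$.

For $j\ge1$, apply (11) to the step from $z_j$ with $z=z_j$, and to the step from $z_{j-1}$ with $z=z_{j+1}$. This gives
$$a_jt_j+(b_j-L)t_j^\nu\le\phi(z_j)-\phi(z_{j+1})\le a_{j-1}t_j+2b_{j-1}(t_{j-1}+t_j)^\nu.$$
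The last term is at most $\frac12b_j(t_{j-1}^\nu+t_j^\nu)$, and $b_j-L\ge\frac12b_j$. Hence $\gamma2^{-j-2}t_j\le\frac12b_jt_{j-1}^\nu$. With $s_j=t_j/\rho$, this implies
$$s_j\le Q^js_{j-1}^\nu.$$
The numbers $u_j=Q^{j/(\nu-1)+\nu/(\nu-1)^2}s_j$ thus satisfy $u_j\le u_{j-1}^\nu$, and $u_0\le1/2$ by the choice of $\delta$. Consequently,
$$s_j\le2^{-\nu^j}\quad\text{and}\quad s_j^{\nu-1}\le Q^{-j-1}\qquad(j\ge0).$$
In particular, $(\nu b_j+L)t_j^{\nu-1}\le(\nu+1)\gamma/Q\le\gamma/4$.

Suppose that $z_{j+1}$ is not an $(\varepsilon,\gamma)$-solution. Then $\gamma<\chi(z_{j+1})\le G$. If $M_{z_j}(z_{j+1})=0$, then $\phi(z_{j+1})\le Lt_j^\nu\le G\rho s_j^\nu$. Otherwise, Lemmas 3.1 and 3.2 give
$$\gamma<\frac\gamma2+\frac\gamma4+\frac{2GLt_j^\nu}{\phi(z_{j+1})}.$$
In both cases,
$$\sqrt{2\varepsilon}<\phi(z_{j+1})\le8G\rho\,s_j^\nu\le8G\rho\,2^{-\nu^{j+1}}.$$
So $j+1\le\mathcal L(8G\rho/\sqrt\varepsilon)$, which completes the proof. □

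## 4 Worst-case examples

In this section, a *method* knows the cheap constraints and all the constants. It chooses each evaluation point in $\mathbb R^n$ as a measurable function of a random seed and of the previous answers. The returned point counts as an evaluation point.

Given $L,\Delta,D,\gamma>0$, let $\mathcal P$ be the class of problems, of any dimension, with the following properties:

- $\Omega=\{x:\|x\|^2\le R_\Omega^2\}$ with $0<2R_\Omega\le D$, $x^0=0$, and $\phi(0)\le\Delta$.
- There is a single expensive constraint. Its $p$th derivative is $\beta$-Hölder on $\mathbb R^n$ with constant $L$, and its gradient is bounded by $LD^{\nu-1}$ on $\Omega$.
- Assumption A3 holds with $\kappa=2\gamma$.

These problems satisfy Assumptions A1 and A2. Their $(\varepsilon,\gamma)$-solutions are exactly the points of $\Omega$ with $\Phi\le\varepsilon$. The quantities $\rho$ and $N$ keep their meaning.

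### 4.1 Dependence on $\gamma$

We build a function whose variables must be discovered one at a time. It works as a binary counter. Each level contains two copies of the previous level, and a variable of larger scale switches from the first copy to the second. After the switch, the variables of the first copy no longer matter and may return to zero. This keeps the search inside a ball of fixed radius.

Fix nondecreasing $C^\infty$ functions $S,P:\mathbb R\to[0,1]$ such that

- $S=0$ on $(-\infty,1]$, $S=1$ on $[2,\infty)$, and $\min\{S,1-S\}\le S'$;
- $P=0$ on $(-\infty,-2]$, $P=1$ on $[3,\infty)$, and $P'\ge1/5$ on $[-1,2]$.

For $S'$, any smooth, symmetric, unimodal density supported on $[1,2]$ will do.

Fix an integer $J\ge1$. No constant below depends on $J$. Let $r_j=2^{(j-J)/\nu}$ for $0\le j\le J$, and let $H_0=r_0^\nu$. For $0\le j<J$, let
$$\omega_j=(1+j)^{-2}+(J-j)^{-2},\qquad\alpha_j=\omega_jr_j^\nu,\qquad H_{j+1}=2H_j+3\alpha_j.$$
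Since $H_{j+1}/r_{j+1}^\nu=H_j/r_j^\nu+\frac32\omega_j$ and $\sum_j\omega_j<10/3$, we have $H_j\le6r_j^\nu$.

Let $n_j=3\cdot2^j-2$. Define $F_j:\mathbb R^{n_j}\to\mathbb R$ by $F_0(x)=r_0^\nu P(x/r_0)$ and, for $x,x'\in\mathbb R^{n_j}$ and $y,y'\in\mathbb R$,
$$\hat F_j(x,y)=F_j(x)+\alpha_jS(x_{n_j}/r_j)P(y/r_{j+1}), \tag{12}$$
$$F_{j+1}(x,y,x',y')=\big(1-S(y/r_{j+1})\big)\hat F_j(x,y)+S(y/r_{j+1})\big[\hat F_j(x',y')+H_j+2\alpha_j\big]. \tag{13}$$
The variable of $F_0$ has *level* $0$, and $y,y'$ in (13) have level $j+1$. If the $i$th variable has level $l$, we write $r(i)=r_l$. That variable enters only through $S(x_i/r(i))$ and $P(x_i/r(i))$.

The first lemma shows that the gradient is not small before the last variable has moved. It also shows that the gradient is not aligned with $x$ far from the origin.

**Lemma 4.1** *The function $F_J$ takes values in $[0,6]$ and is nondecreasing in each variable. Moreover:*

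*(a) there exists $\eta_J\ge r_0^{\nu-1}/C$ such that, if $x_i\ge-r_0$ for all $i$ and $\|\nabla F_J(x)\|\le\eta_J$, then $x_{n_J}>2$;*

*(b) $x^T\nabla F_J(x)\le C\|\nabla F_J(x)\|$ for all $x$.*

*Proof:* By induction, $0\le F_j\le H_j$. Hence the bracket in (13) exceeds $\hat F_j(x,y)$ by at least $\alpha_j$. Monotonicity follows, again by induction.

Call $(x,y)$ the *dominant* pair in (13) if $S(y/r_{j+1})\le1/2$, and call $(x',y')$ dominant otherwise. Denote the dominant pair by $(\bar x,\bar y)$ and its weight by $\pi\ge1/2$. Let $e_j=\alpha_j/r_{j+1}$. Differentiating (13) and discarding nonnegative terms gives
$$1-\pi\le S'(y/r_{j+1})\le\frac{\|\nabla F_{j+1}\|}{e_j},\qquad\pi\|\nabla F_j(\bar x)\|\le\|\nabla F_{j+1}\|, \tag{14}$$
$$\partial_{\bar y}F_{j+1}\ge\tfrac12e_j\,S(\bar x_{n_j}/r_j)\,P'(\bar y/r_{j+1}). \tag{15}$$

(a) Define $\eta_0=r_0^{\nu-1}/6$ and $1/\eta_{j+1}=1/\eta_j+11/e_j$. Then
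$$\frac1{\eta_J}\le r_0^{1-\nu}\Big(6+22\sum_{j\ge0}(1+j)^22^{-j(\nu-1)/\nu}\Big)=Cr_0^{1-\nu}.$$
We show by induction that, if all variables are at least $-r_0$ and $\|\nabla F_j\|\le\eta_j$, then the last variable exceeds $2r_j$. For $j=0$, this follows from $P'\ge1/5$ on $[-1,2]$.

Suppose that $\|\nabla F_{j+1}\|\le\eta_{j+1}$. By (14),
$$\pi\ge1-\eta_{j+1}/e_j\ge\eta_{j+1}/\eta_j,$$
and so $\|\nabla F_j(\bar x)\|\le\eta_j$. The induction hypothesis gives $S(\bar x_{n_j}/r_j)=1$. If $\bar y\le2r_{j+1}$, then (15) gives $\|\nabla F_{j+1}\|\ge e_j/10>\eta_{j+1}$, a contradiction. Thus $\bar y>2r_{j+1}$. The first pair cannot be dominant when $y>2r_{j+1}$. Hence $\bar y$ is $y'$, the last variable.

(b) Let $\Sigma_j=\sum_ir(i)\,\partial_iF_j$. Differentiating (13) gives
$$\Sigma_{j+1}=\big(1-S(y/r_{j+1})\big)\Sigma_j(x)+S(y/r_{j+1})\Sigma_j(x')+X,$$
where $X$ is a sum of four nonnegative terms. Two are $r_{j+1}\partial_yF_{j+1}$ and $r_{j+1}\partial_{y'}F_{j+1}$. The other two come from differentiating the product in (12) with respect to $x_{n_j}$ and $x'_{n_j}$. Each term is at most $Cr_j^\nu$, and each is at most $r_{j+1}\|\nabla F_{j+1}\|$.

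The first estimate and a geometric sum give $\Sigma_j\le Cr_j^\nu$ everywhere. Suppose that $\Sigma_j\le R_j\|\nabla F_j\|$ everywhere, as holds for $j=0$ with $R_0=r_0$. The second estimate and (14) then give
$$\Sigma_{j+1}\le\pi\Sigma_j(\bar x)+(1-\pi)Cr_j^\nu+X\le\Big(R_j+\big(C/\omega_j+4\big)r_{j+1}\Big)\|\nabla F_{j+1}\|.$$
We may therefore take
$$R_J\le r_0+\sum_{j<J}\big(C(J-j)^2+4\big)2^{(j+1-J)/\nu}\le C.$$
Finally, $\partial_iF_J=0$ when $x_i\ge3r(i)$, so $x^T\nabla F_J\le3\Sigma_J$. □

The next lemma shows that the smoothness constants do not grow with the number of levels.

**Lemma 4.2** *The derivatives of $F_J$ up to order $p$ are bounded by $C$, and $D^pF_J$ is $\beta$-Hölder with constant $C$.*

*Proof:* For a function $\Psi$ on $\mathbb R^{n_j}$, define
$$(\mathcal M\Psi)(x,y,x',y')=\big(1-S(y/r_{j+1})\big)\Psi(x)+S(y/r_{j+1})\Psi(x').$$
Let $E_0=F_0$ and $E_{j+1}=F_{j+1}-\mathcal MF_j$. Then
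$$F_J=\sum_{j=0}^J\Psi_j,\qquad\text{where }\Psi_j=\mathcal M^{J-j}E_j.$$
By (12) and (13), $E_j$ equals $r_j^\nu$ times a function of at most four scaled variables $x_i/r(i)$, of levels $j-1$ and $j$. That function and its derivatives up to order $p+1$ are bounded by $C$.

Fix a unit direction $w\in\mathbb R^{n_J}$. Let $d_l$ be the largest $|w_i|$ among the variables of level $l$, so that $\sum_ld_l^2\le1$. Choose $\Lambda\ge1$ with $2\|S^{(i)}\|_\infty\le\Lambda^i$ for $1\le i\le p+1$.

Suppose that the $k$th derivatives along $w$ of two copies of $\Psi$ are bounded by $B(\Lambda u)^k$ for $0\le k\le p+1$. Let $\mathcal M$ combine these copies through a variable of level $l$. In Leibniz's formula, the term without derivatives of $S$ is a convex combination. So the $k$th derivative of $\mathcal M\Psi$ is bounded by
$$B(\Lambda u)^k+\sum_{i=1}^k\binom ki\Big(\frac{\Lambda d_l}{r_l}\Big)^iB(\Lambda u)^{k-i}=B\Lambda^k\Big(u+\frac{d_l}{r_l}\Big)^k.$$
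The factor $B$ is unchanged. Starting from $E_j$ and iterating, we obtain
$$|D^k\Psi_j[w]^k|\le Cr_j^{\nu-k}\xi_j^k,\qquad\xi_j=\sum_{l\ge\max\{0,j-1\}}2^{(j-l)/\nu}d_l,\qquad0\le k\le p+1. \tag{16}$$
Young's convolution inequality gives $\sum_j\xi_j^2\le C$. By polarization, $\|D^k\Psi_j\|\le Cr_j^{\nu-k}$. For $k\le p$, these bounds have a bounded sum.

If $\beta=1$, then (16) gives $|D^{p+1}F_J[w]^{p+1}|\le C\sum_j\xi_j^{p+1}\le C$, because $p+1\ge2$. If $\beta<1$, then the values of $D^pF_J$ at two points at distance $t$ differ by at most
$$C\sum_{r_j\le t}r_j^\beta+Ct\sum_{r_j>t}r_j^{\beta-1}\le Ct^\beta.\qquad\square$$

We now add a term that rewards the last variable and a term that penalizes negative variables:
$$f(x)=7-F_J(x)-8S(x_{n_J})+W(x).$$
With $v_i=(-x_i-r_0/2)_+$, the penalty is $W(x)=\sum_iv_i^\nu$ if $\nu\ge2$, and $W(x)=\|v\|^\nu$ if $\nu<2$.

**Lemma 4.3** *There exists $R\ge1$, depending only on $p$ and $\beta$, such that:*

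*(a) $f(0)\le7$, and $f(x)\ge1$ whenever $x_{n_J}\le1$;*

*(b) $-x^T\nabla f(x)\le\frac R2\|\nabla f(x)\|$ for all $x$;*

*(c) $\|\nabla f(x)\|\ge r_0^{\nu-1}/C$ whenever $f(x)>0$;*

*(d) $D^pf$ is $\beta$-Hölder with constant $C$, and $f,Df,\dots,D^pf$ are bounded by $C$ for $\|x\|\le2R$;*

*(e) for $1\le k\le n_J$, $f(x)=f(x_1,\dots,x_k,0,\dots,0)$ on the open set $O_k=\{x:|x_i|<r_0/2\text{ for all }i\ge k\}$.*

*Proof:* Part (a) follows from $0\le F_J\le6$.

The three nonconstant terms of $f$ are nonincreasing in every variable. Hence the gradient of each has norm at most $\|\nabla f\|$. Part (b) then follows from Lemma 4.1(b), the inequality $tS'(t)\le2S'(t)$, and $x^T\nabla W(x)\ge0$.

For (c), suppose that $\|\nabla f(x)\|\le\min\{\eta_J,(r_0/2)^{\nu-1}\}$. If $\nu\ge2$, then $|\partial_iW|=\nu v_i^{\nu-1}$, so $v_i\le r_0/2$ for all $i$ and $W\le n_J(r_0/2)^\nu<1$. If $\nu<2$, then $\|\nabla W\|=\nu\|v\|^{\nu-1}$, so $\|v\|\le r_0/2$ and $W<1$. In both cases $x_i\ge-r_0$ for all $i$. Lemma 4.1(a) gives $S(x_{n_J})=1$, and so $f(x)<0$.

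For (d), Lemma 4.2 leaves only $W$ to be considered. If $\nu\ge2$, then $D^pW$ is diagonal, and Hölder's inequality gives
$$\big|\big(D^pW(x)-D^pW(x')\big)[w]^p\big|\le C\sum_i|x_i-x_i'|^\beta|w_i|^p\le C\|x-x'\|_\nu^\beta\|w\|_\nu^p\le C\|x-x'\|^\beta\|w\|^p.$$
If $\nu<2$, then $p=1$ and $\nabla W=-\nu\|v\|^{\beta-1}v$. The map $v\mapsto\|v\|^{\beta-1}v$ is $\beta$-Hölder with a dimension-free constant, and $v$ is a nonexpansive function of $x$. The bounds on lower derivatives follow by integration, since $W$ vanishes near the origin.

For (e), the terms $S(x_{n_J})$ and $W$ clearly have the stated property. We prove it for $F_j$ by induction. It is trivial when $k$ is the last index. For $F_{j+1}$, three cases remain.

- If $k\le n_j$, then $S(y/r_{j+1})=S(x_{n_j}/r_j)=0$. So $F_{j+1}=F_j(x)$, and the induction hypothesis applies.
- If $k=n_j+1$, then $F_{j+1}=\hat F_j(x,y)$.
- If $n_j+1<k<n_{j+1}$, then $S(x'_{n_j}/r_j)=0$. So $(x',y')$ enters only through $F_j(x')$, and the induction hypothesis applies. □

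**Theorem 4.1** *There exists $C$ with the following property. Suppose that $N\ge C$ and $\varepsilon\le\min\{\Delta,LD^\nu\}^2/C$. Then, for every method, there is a problem in $\mathcal P$ on which, with probability at least $1/2$, none of the first $\lfloor N/C\rfloor$ evaluation points is an $(\varepsilon,\gamma)$-solution.*

*Proof:* Let $K=n_J\ge2^J$ and $n\ge K+16K^2R^2/r_0^2$. For $U=[u_1,\dots,u_K]\in\mathbb R^{n\times K}$ with orthonormal columns, consider the cheap constraint $\|z\|^2\le R^2$ and the expensive constraint
$$g_U(z):=\big(1-S(\|z\|^2/R^2)\big)f(U^Tz)\le0.$$
By Lemma 4.3(d) and Leibniz's formula, there is a constant $C_1$ that bounds both $\|\nabla g_U\|$ and the Hölder constant of $D^pg_U$.

*Gradient domination.* On the ball, $g_U(z)=f(x)$ and $\nabla g_U(z)=U\nabla f(x)$, where $x=U^Tz$. If $\|z\|=R$ and $\mu\ge0$, Lemma 4.3(b) gives
$$\|\nabla g_U(z)+\mu z\|^2\ge\|\nabla f(x)\|^2-\mu R\|\nabla f(x)\|+\mu^2R^2\ge\tfrac34\|\nabla f(x)\|^2.$$
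At interior points, $\mathcal K(z)=\{0\}$. By Lemma 4.3(c), Assumption A3 holds with constant $2^{-J(\nu-1)/\nu}/C$.

*Hidden directions.* Draw $U$ uniformly and fix the seed of the method. Let $g_U^k$ be $g_U$ with $u_{k+1},\dots,u_K$ replaced by zero. Consider an auxiliary run in which the $k$th evaluation, at $z_k$, is answered with $g_U^k$. Then $z_k$ depends only on $u_1,\dots,u_{k-1}$.

Given these vectors, each $u_i$ with $i\ge k$ is uniform on the unit sphere of their orthogonal complement. So the conditional expectation of $(u_i^Tz_k)^2$ is at most $\|z_k\|^2/(n-K)$. Markov's inequality gives
$$\Pr\big[\|z_k\|^2\le2R^2\text{ and }|u_i^Tz_k|\ge r_0/2\big]\le\frac{8R^2}{r_0^2(n-K)}\le\frac1{2K^2}.$$
With probability at least $1/2$, none of these events occurs for $k\le i\le K$. In that case, each $z_k$ satisfies $\|z_k\|^2>2R^2$ or $U^Tz_k\in O_k$. Either way, $g_U=g_U^k$ near $z_k$, by the cutoff or by Lemma 4.3(e).

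The true run then coincides with the auxiliary one for $K$ evaluations. By Lemma 4.3(a), each of these $K$ points lies outside the ball or has $\phi\ge1$. Averaging over the seed shows that, for some fixed $U$, this happens with probability at least $1/2$.

*Scaling.* Replace $g_U(z)$ by $a\,g_U(z/s)$ and the radius by $Rs$, where
$$a=\frac{\min\{\Delta,LD^\nu\}}{\max\{7,\,C_1(2R)^\nu\}},\qquad s=\Big(\frac{C_1a}{L}\Big)^{1/\nu}.$$
Then $\phi(0)\le\Delta$ and $2Rs\le D$. The Hölder constant is at most $L$, and the gradient is bounded by $Ls^{\nu-1}\le LD^{\nu-1}$. The constant in Assumption A3 is at least $L^{1/\nu}(a2^{-J})^{(\nu-1)/\nu}/C$.

By (10), this is at least $2\gamma$ whenever $2^J\le N/C_2$, for a suitable constant $C_2$. Take the largest such $J$, which is positive if $N\ge2C_2$. Then the problem belongs to $\mathcal P$ and $K>N/(2C_2)$. If $\varepsilon<a^2/2$, then with probability at least $1/2$ none of the first $K$ points is an $(\varepsilon,\gamma)$-solution. □

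### 4.2 Dependence on $\varepsilon$

The second example has one variable. It shows that the doubly logarithmic term is necessary, with coefficient one.

**Theorem 4.2** *There exists $C$ with the following property. Suppose that $N\ge C$, and let $K$ be a positive integer with $K\le\mathcal L(\gamma\rho/\sqrt\varepsilon)-C$. Then, for every method, there is a one-dimensional problem in $\mathcal P$ on which, with probability at least $1/2$, none of the first $K$ evaluation points is an $(\varepsilon,\gamma)$-solution.*

*Proof:* Let $V$ be a $C^\infty$ function equal to $1$ on $[-1/2,1/2]$ and to $0$ outside $(-1,1)$. Choose $c_0\in(0,1/8]$ such that $c_0\|V'\|_\infty\le1/2$ and the $\beta$-Hölder constant of $c_0V^{(p)}$ is at most $1/8$.

Let $\zeta_0,\dots,\zeta_{K-1}$ be independent and uniform on $[-1,1]$. Set $z_0=0$, $\ell_0=1$, and
$$z_{j+1}=z_j+c_0\ell_j^\nu\zeta_j,\qquad\ell_{j+1}=2^{-j-2}c_0\ell_j^\nu,\qquad I_j=[z_j-\ell_j,z_j+\ell_j].$$
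For $k\le K$, define
$$h_k(x)=x-\sum_{j<k}c_0\ell_j^\nu\zeta_j\,V\big((x-z_j)/\ell_j\big).$$
The interval $I_{j+1}$ lies within distance $\ell_j/4$ of $z_j$, so the derivatives of the summands have disjoint supports. Hence $1/2\le h_K'\le3/2$, and $h_K^{(p)}$ has Hölder constant at most $1/4$. Moreover, $h_K(z_K)=0$, and $h_K=h_k$ outside $I_k$.

Fix the seed, and answer the $k$th evaluation, at $x_k$, with $h_k$. Then $x_k$ and $z_{k-1}$ are determined by $\zeta_0,\dots,\zeta_{k-2}$. Therefore
$$\Pr[x_k\in I_k]\le\frac{\ell_k}{c_0\ell_{k-1}^\nu}=2^{-k-1}.$$
With probability at least $1/2$, $x_k\notin I_k$ for all $k=1,\dots,K$. The run then coincides with the run on $h_K$, and $|h_K(x_k)|>\ell_K/2$ for all these $k$. Averaging over the seed gives fixed values of the $\zeta_j$ for which this has probability at least $1/2$.

The recursion for $\ell_j$ gives
$$\nu^{-K}\log_2(1/\ell_K)\le\sum_{k\ge1}\nu^{-k}\big(k+1+\log_2(1/c_0)\big)\le C_3$$
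for some constant $C_3\ge1$.

Now take the expensive constraint $4\gamma\rho\,h_K(x/\rho)=0$ on $\Omega=[-\rho,\rho]$. Its Hölder constant is at most $L$, and its derivative lies in $[2\gamma,6\gamma]$. At the endpoints, $\nabla\phi$ points outwards, so Assumption A3 holds with $\kappa=2\gamma$. When $N$ is large enough, (10) gives $6\gamma\rho\le\Delta$, $2\rho\le D$, and $6\gamma\le LD^{\nu-1}$. The problem then belongs to $\mathcal P$.

With probability at least $1/2$, the first $K$ residuals exceed $2\gamma\rho\,2^{-C_3\nu^K}$. This is larger than $\sqrt{2\varepsilon}$ if $K\le\mathcal L(\gamma\rho/\sqrt\varepsilon)-\log_\nu C_3$. □

The upper and lower bounds can now be compared. Consider all problems, of any dimension, that satisfy Assumption A1 with Taylor models, Assumption A2, $\phi(x^0)\le\Delta$, and $\operatorname{diam}(\Omega)\le D$. Let $\mathcal N$ be the least number of evaluations with which some method finds an $(\varepsilon,\gamma)$-solution of each of them with probability at least $2/3$.

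**Corollary 4.1** *There exists $C$ such that, if $G\ge LD^{\nu-1}$, $N\ge C$, and $\varepsilon\le\min\{\Delta,LD^\nu\}^2/C$, then*
$$\max\left\{\frac NC,\ \mathcal L\Big(\frac{\gamma\rho}{\sqrt\varepsilon}\Big)-C\right\}\le\mathcal N\le CN+\mathcal L\Big(\frac{8G\rho}{\sqrt\varepsilon}\Big).$$
*In particular, for fixed $L,\Delta,D$, and $G\ge LD^{\nu-1}$, and all sufficiently small $\gamma$ and $\varepsilon$,*
$$\mathcal N=\Theta\Big(\gamma^{-\frac{p+\beta}{p+\beta-1}}+\log\log(1/\varepsilon)\Big).$$
*The same statements hold if the problems are also required to satisfy Assumption A3 with $\kappa=2\gamma$.*

*Proof:* The inequalities follow from Theorems 3.3, 4.1, and 4.2. For the order estimate, note that $\mathcal L(uv)\le\max\{\mathcal L(u),\mathcal L(v)\}+\log_\nu2$. Hence both $\mathcal L$ terms differ from $\log_\nu\log_2(1/\varepsilon)$ by $O(1+\log\log(1/\gamma))$, which is $o(N)$. The last statement holds because the problems in $\mathcal P$ satisfy Assumption A3. □

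## 5 Final remarks

When the expensive constraints are modelled individually, the two tolerances contribute separately to the cost. The stationarity tolerance, or the gradient-domination constant, determines the power term. Squaring $\varepsilon$ adds only $\log_\nu2$ to the bound (2). This is consistent with the example in [1] in which order $|\log(\varepsilon)|$ iterations are needed, because that example concerns one particular algorithm.

The results have three limits. First, as in [1], the work spent on subproblems is not counted. Subproblem (3) is nonsmooth and, in general, nonconvex, and the global solutions required by Algorithm 2.2 may be costly. Second, the two sides of Corollary 4.1 agree only up to a constant factor and an additive term $\mathcal L(8G/\gamma)$, which is not shown here to be necessary. Third, the dimension in Theorem 4.1 grows polynomially with $1/\gamma$, so smaller exponents in fixed dimension are not excluded.
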